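# One convex "prior" for a log-concave "prior"? Not at constant cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, the conditional mean estimator solves a penalized least squares problem, and the penalty is convex whenever the Bayesian prior is log-concave. However, this penalty changes with the observation model, while a regularizer is meant to describe the signal alone. We ask whether every log-concave prior admits one convex penalty whose mean squared error is within a universal factor of the optimum for all noise covariances. The answer is negative. For infinitely many dimensions $D$, we construct a log-concave prior and a distribution over denoising problems with colored Gaussian noise on which every fixed convex penalty has an average error at least $c\log D$ times the optimal one. "Fixed" includes the weight of the penalty, which is not retuned between problems. The bound extends to all fixed maximal monotone operators. On the same problems, a fixed nonconvex penalty loses a factor of at most two. Convexity thus has an unbounded cost, even when each problem taken alone is solved optimally by a convex penalty.

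## 1 Introduction

Consider the estimation of $z\in\mathbb R^D$ from $y=\boldsymbol Az+b$, where $b\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is positive definite. We call the pair $(\boldsymbol A,\Sigma)$ a *problem*. The same kind of signal is often observed through many different problems, and one would like to describe it once and for all.

### 1.1 Two ways of describing a signal

The Bayesian description is a distribution $P_Z$. For each problem it yields the estimator $\mathbb E(Z\mid Y=y)$, whose mean squared error is the smallest possible. We denote this error by $\mathrm{mmse}$.

The variational description is a penalty $\phi$. For each problem it yields

$$\psi(y)=\operatorname*{argmin}_{z\in\mathbb R^D}\ \tfrac12\|y-\boldsymbol Az\|_\Sigma^2+\phi(z),\qquad \|x\|_\Sigma^2:=\langle x,\Sigma^{-1}x\rangle. \tag{1}$$

Each description has a tractable class: log-concave distributions for the first, convex penalties for the second.

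### 1.2 Do the two tractable classes match?

Gribonval and Machart [1], extending [2], proved that the conditional mean always has the form (1) when $\boldsymbol A$ has full rank. For invertible $\boldsymbol A$, the penalty is convex exactly when the density of $Y$ is log-concave, which holds if $P_Z$ is log-concave. Other noise models are treated in [3]. The paper [1] ends by asking for the intrinsic cost of convexity. For a log-concave prior and a single such problem, that cost is zero.

**A penalty is not yet a prior.** The penalty of [1] depends on $(\boldsymbol A,\Sigma)$, and this dependence cannot be removed exactly. For a compactly supported prior other than a point mass, Liu [4] shows that no penalty gives the conditional mean at two noise levels, and deduces a positive excess risk. A penalty that is exact at all noise levels exists only for Gaussian priors (see [5]). These results leave open whether one penalty can be *nearly* optimal for all problems.

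There are reasons to hope so. The best Tikhonov penalty does not depend on the problem [6], and convex penalties can be trained for Bayesian denoising [7]. The barrier of Celentano and Montanari [8] for convex penalties under Gaussian designs comes from a failure of log-concavity; see [9] for rotationally invariant designs. We are not aware of an earlier unbounded gap, valid for all convex penalties, under a log-concave prior.

### 1.3 Main contributions

We show that such a gap exists, already for $\boldsymbol A=\mathbf I$.

*Theorem* (Flavour of the main result). For infinitely many $D$, there are a log-concave prior on $\mathbb R^D$ and a distribution over noise covariances with the following property. Every convex penalty, used in (1) without retuning its weight, has an average error at least $c\log D$ times the average $\mathrm{mmse}$, where $c>0$ is an absolute constant.

The penalty may be chosen with full knowledge of the prior and of the distribution of problems. No smoothness, separability, symmetry or computability is assumed. The proof uses only monotonicity, so it also covers plug-and-play methods with a fixed firmly nonexpansive denoiser and a fixed step size.

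Two short complements place the result. A fixed nonconvex penalty always achieves a factor 2 on average, by a known sampling construction [11, 12]. Hence the loss is due to convexity. For log-concave priors, the maximum a posteriori (MAP) penalty loses at most $20D^2$. We do not determine the exact order between $\log D$ and $D^2$.

### 1.4 Outline of the paper

Section 2 builds the prior and proves the main theorem. Section 3 gives the two upper bounds and the consequence for plug-and-play methods. Section 4 lists what remains open.

## 2 Main steps to the main result

The argument has three parts. In a fixed dimension, we find a log-concave law on which every monotone estimator biases certain nonlinear features. We then pack many copies of these features into a log-concave prior, in such a way that any accurate estimator must inherit the bias. Finally, a small correlation in the noise turns this bias into a large error.

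Throughout, $|\cdot|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$.

### 2.1 An existing result, and a class of estimators

In this section $\boldsymbol A=\mathbf I$. Equivalently, the noise is white and the design is $\Sigma^{-1/2}$.

**Theorem 1** ([1], Corollary 1, Lemma 2 and Remark 2). *For every non-degenerate prior and every $\Sigma$, the conditional mean is the unique minimizer of (1) for some penalty $\phi_\Sigma$. This penalty is convex if and only if the density of $Y$ is log-concave.*

Let $\mathcal T$ be a maximal monotone operator on $\mathbb R^D$. By Minty's theorem [13], every $y$ has a unique decomposition

$$y=\psi_\Sigma(y)+\Sigma\,\nu_\Sigma(y),\qquad \nu_\Sigma(y)\in\mathcal T(\psi_\Sigma(y)). \tag{2}$$

If $\mathcal T=\partial\phi$, with $\phi$ proper, convex and lower semicontinuous, then $\psi_\Sigma$ is the estimator (1). We write

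$$\mathrm{risk}(\mathcal T,\Sigma):=\mathbb E|\psi_\Sigma(Z+B)-Z|^2,\qquad B\sim\mathcal N(0,\Sigma).$$

For two inputs $y,y'$ with outputs $(\psi,\nu)$ and $(\psi',\nu')$, monotonicity gives

$$\langle\nu-\nu',y-y'\rangle\ge\langle\nu-\nu',\Sigma(\nu-\nu')\rangle,\qquad \|\psi-\psi'\|_\Sigma\le\|y-y'\|_\Sigma. \tag{3}$$

We also need a local bound.

**Lemma 1.** *If $H:\mathbb R^k\to\mathbb R^k$ is monotone, then $|H(z)|$ is at most $C_k$ times the average of $|H|$ over any ball centred at $z$.*

*Proof.* If $z'-z$ makes an angle at most $\pi/3$ with $H(z)$, then $\langle H(z'),z'-z\rangle\ge\langle H(z),z'-z\rangle$ gives $|H(z')|\ge|H(z)|/2$. Such points fill a fixed fraction of the ball. $\square$

### 2.2 An obstruction in fixed dimension

Suppose that the noise acts along a single direction $v$. Whether a monotone estimate lies ahead of a given point depends on a linear function of $v$. The signal obeys no such constraint.

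**Lemma 2.** *There exist integers $d,m$, unit vectors $v_1,\dots,v_m\in\mathbb R^d$, a density $p\propto e^{-V}$, a smooth compactly supported $h:\mathbb R^d\to\mathbb R^m$, and constants $\gamma,C_0>0$ such that:*

1. *$V$ is $101$-Lipschitz, $V(x)\ge|x|$, and $V-\langle b,h\rangle$ is convex whenever $|b|_\infty\le1/C_0$.*
2. *Let $F:\mathbb R^d\to\mathbb R^d$ be continuous and monotone. Let $X\sim p$ and $\xi\sim\mathcal N(0,1)$ be independent, and let $\hat x_j$ be the unique solution of $x+\gamma^2\langle F(x),v_j\rangle v_j=X+\gamma\xi v_j$. Then*
$$\frac1m\sum_{j=1}^m\mathbb E\big[h_j(\hat x_j)-h_j(X)\big]\le-\frac15 .$$

*Proof.* Take $d$ large, $m=d^2$, and $v_j$ independent and uniform on the sphere. With probability tending to one,

$$\max_{j\ne l}|\langle v_j,v_l\rangle|\le\frac1{100},\qquad \sup_{f\in\mathbb R^d}\frac1m\sum_j\mathbb P_\xi\big(\xi\ge\langle f,v_j\rangle\big)\le\frac35. \tag{4}$$

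The first bound is a union bound. For the second, the function $v\mapsto\mathbb P_\xi(\xi\ge\langle f,v\rangle)$ has mean $1/2$ and is a mixture of indicators of half-spaces. Empirical frequencies of half-spaces converge uniformly at rate $\sqrt{d/m}$, by the Vapnik–Chervonenkis inequality [14]. Fix vectors satisfying (4), and set

$$V(x):=\sqrt{1+|x|^2}+100\max\{0,-\langle v_1,x\rangle,\dots,-\langle v_m,x\rangle\}.$$

For $t\ge0$ we have $V(tv_j)\le1+2t$ and $V(-tv_j)\ge1+100t$. Thus the positive half of the line $\mathbb Rv_j$ carries at least $50/51$ of the integral of $p$ over that line.

Let $q_j(z):=\int p(z+tv_j)\,dt$. By continuity, there are $t_0>0$ and a ball around $0$ on which, for all $j$,

$$q_j(z)\le1.01\,q_j(0),\qquad \int_0^{t_0}p(z+tv_j)\,dt\ge0.9\,q_j(0).$$

Choose a smooth probability density $\varrho$ supported in this ball, and define

$$h_j(x):=\frac1{q_j(0)}\int_0^{t_0}\varrho(x-tv_j)\,dt .$$

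The Hessian of $\sqrt{1+|x|^2}$ is bounded below on the support of $h$, so item 1 holds for large $C_0$. Moreover $\mathbb Eh_j(X)\ge0.9$.

The point $\hat x_j$ lies on the line $X+\mathbb Rv_j$. Conditioning on this line, Fubini's theorem gives

$$\mathbb Eh_j(\hat x_j)=\int\varrho(z)\frac{q_j(z)}{q_j(0)}\ \mathbb P\big(\hat x_j\in z+[0,t_0]v_j\ \big|\ X\in z+\mathbb Rv_j\big)\,dz .$$

Write $X=z+Sv_j$ and $\hat x_j=z+\hat Sv_j$. The map $t\mapsto t+\gamma^2\langle F(z+tv_j),v_j\rangle$ is strictly increasing. Hence $\hat S\ge0$ if and only if $\xi\ge\gamma\langle F(z),v_j\rangle-S/\gamma$. The conditional probability above is therefore at most

$$\mathbb P\big(\xi\ge\langle\gamma F(z),v_j\rangle\big)+\mathbb E\big[|S|\ \big|\ X\in z+\mathbb Rv_j\big]/\gamma .$$

For large $\gamma$, the last term is at most $0.05$ on the support of $\varrho$. By (4), the average over $j$ of $\mathbb Eh_j(\hat x_j)$ is at most $1.01\times0.65<0.7$. $\square$

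These objects are now fixed, so constants depending on them are absolute.

### 2.3 A log-concave prior

Let $R$ be a large number. Set

$$\kappa=\frac1\tau=e^{-R},\qquad \sigma=e^{-60R},\qquad \delta=e^{-200(d+m)R},$$

$$n=\lceil\delta^{-20}\rceil,\qquad J=\Big\lfloor\frac{\delta n}{\log(1/\delta)}\Big\rfloor,\qquad s^2=\delta n,\qquad L=\delta^{-2}.$$

All statements below are for $R$ large enough, and $o(1)$ refers to $R\to\infty$.

**Lemma 3.** *There are unit vectors $a_1,\dots,a_n$ spanning $\mathbb R^J$ such that*

$$\max_{i\ne l}|\langle a_i,a_l\rangle|\le\delta^8,\qquad \sum_ia_ia_i^\top\preceq C\frac nJ\,\mathbf I. \tag{5}$$

*Moreover, if $K=\operatorname{conv}\{\pm a_i\}$, a vector $N_0$ with density proportional to $e^{-\|\cdot\|_K}$ satisfies $\mathbb E|N_0|^2\lesssim s^2$.*

*Proof.* Draw the $a_i$ independently and uniformly on the sphere. Standard sub-Gaussian estimates [14] give (5) with probability $1-o(1)$, since $\sqrt{\log n/J}=o(\delta^8)$.

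A signed sum of at most $J$ distinct vectors $a_i$ has squared norm at most $C(J+t)$, except with probability $e^{-t}$. There are at most $(2en/J)^J$ such sums. So with probability $1-o(1)$, all of them have squared norm at most $CJ\log(en/J)\lesssim s^2$.

We now use the simplex argument of Klartag and Kozma [15]. The vector $N_0$ is the product of a uniform point of $K$ and an independent $\mathrm{Gamma}(J+1)$ variable, whose second moment is $(J+1)(J+2)$. Triangulate $K$ into simplices with vertices $0,b_1,\dots,b_J$, where the $b_k$ are among the $\pm a_i$. A uniform point of such a simplex has second moment

$$\frac{J+|\sum_kb_k|^2}{(J+1)(J+2)} .$$

This gives the claim. $\square$

Our signal is $Z=(X,T,W)$, defined from the following independent ingredients:

- blocks $X_1,\dots,X_n\in\mathbb R^d$, each with density $p$;
- a matrix $N\in\mathbb R^{J\times m}$ whose columns are independent copies of $N_0$;
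- a scalar $W$ with density proportional to $e^{-|W|/n}$.

The matrix $T$ stores the features of all the blocks in compressed form:

$$T:=\sum_{i=1}^na_i\,h(X_i)^\top+C_0N .$$

The dimension is $D=nd+Jm+1\le e^{CR}$.

**Lemma 4.** *The law of $Z$ is log-concave.*

*Proof.* We have $\|x\|_K=\max\{\langle b,x\rangle:\ |\langle b,a_i\rangle|\le1\text{ for all }i\}$. Let $T_j$ be the columns of $T$. Up to a constant, the negative log-density of $Z$ is the maximum, over such vectors $b_1,\dots,b_m$, of

$$\sum_i\Big[V(X_i)-\frac1{C_0}\sum_j\langle b_j,a_i\rangle h_j(X_i)\Big]+\frac1{C_0}\sum_j\langle b_j,T_j\rangle+\frac{|W|}n .$$

Each of these functions is convex by Lemma 2. $\square$

### 2.4 A family of denoising problems

Give each block an independent random *type* $\theta_i$, according to this table.

| type $t$ | probability $\pi_t$ | matrix $\Gamma_t$ | vector $\chi(t)\in\mathbb R^m$ |
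|---|---|---|---|
| $j\in\{1,\dots,m\}$ | $\delta$ | $\gamma^2v_jv_j^\top$ | $j$-th basis vector |
| $*$ | $\delta/\sigma^2$ | $\sigma^2\mathbf I$ | $0$ |
| $0$ | the rest, at least $1/2$ | $0$ | $-(\delta/\pi_0)(1,\dots,1)$ |

Let $\Sigma_\theta$ be the covariance of a noise $B=(B_X,B_T,B_W)$ with independent parts. The covariance is $\delta\mathbf I+\Gamma_{\theta_i}$ on block $i$, $\tau^2\mathbf I$ on $T$, and $s^2$ on $W$.

Define

$$Q_\theta:=\sum_ia_i\,\chi(\theta_i)^\top,\qquad u:=Q_\theta/|Q_\theta|,$$

where $u$ is any fixed unit matrix if $Q_\theta=0$. Let $\Sigma'_\theta$ be the covariance of

$$\big(B_X,\ B_T,\ B_W+L\langle u,B_T\rangle\big).$$

Finally, let $\mu$ be the law of the matrix that equals $\Sigma_\theta$ or $\Sigma'_\theta$ with probability $1/2$ each. It has finite support.

**Lemma 5.** $\mathbb E_\mu\,\mathrm{mmse}(\Sigma)\lesssim s^2$.

*Proof.* Estimate $X$ and $W$ by their observations. The errors are at most $C\delta n$ and $s^2+L^2\tau^2\lesssim s^2$.

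Estimate $T$ by $\sum_ia_i(h(y_i)-b_i)^\top$, where $y_i$ is the observed block and $b_i=\mathbb E[h(y_i)-h(X_i)\mid\theta_i]$. The errors of the summands are independent and centred, and $h$ is Lipschitz. So the error is at most $C\delta n+C\,\mathbb E|N|^2\lesssim s^2$. $\square$

From now on, fix $\mathcal T$ and suppose that, for some $1\le\Lambda\le R$,

$$\mathbb E_\mu\,\mathrm{risk}(\mathcal T,\Sigma)\le\Lambda s^2. \tag{H}$$

Let $(\hat X,\hat T,\hat W)$ be the estimate under $\Sigma_\theta$, and let $\nu$ be the corresponding vector in (2). Put

$$e:=\hat T-T,\qquad e_i:=e^\top a_i\in\mathbb R^m .$$

Expectations include the types. Under (H), the estimates for $\Sigma_\theta$ and for $\Sigma'_\theta$ both have mean squared error at most $2\Lambda s^2$.

### 2.5 From the whole signal to one block

The $n$ vectors $a_i$ are far from linearly independent. We show that the effects of the blocks on their own errors $e_i$ nevertheless add up, as if the $a_i$ were orthogonal.

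Let $\omega_i$ collect $X_i$, $\theta_i$ and the noise on block $i$. Let $\mathsf D_i=\mathrm{Id}-\mathbb E_{\omega_i}$, where $\mathbb E_{\omega_i}$ integrates over $\omega_i$ only. These are the commuting orthogonal projections of Efron and Stein [16]. If $f'$ is obtained from $f$ by resampling $\omega_i$, then $\mathbb E|\mathsf D_if|^2=\frac12\mathbb E|f-f'|^2$.

**Lemma 6.** *Under (H),*

$$\frac1n\sum_i\mathbb E|\mathsf D_ie_i|^2\lesssim\Lambda\delta,\qquad \frac1n\sum_i\mathbb E|e_i|^2\lesssim R^2 .$$

*Proof.* By (5), the second average is at most $C\,\mathbb E|e|^2/J\lesssim\Lambda\log(1/\delta)\lesssim R^2$.

For the first, resample $\omega_l$ and write $\Delta$ for the resulting changes. Monotonicity gives $\langle\Delta\nu,\Delta\hat Z\rangle\ge0$. The coordinate $W$ and the blocks other than $l$ keep their data and covariance, so they contribute non-positive terms. Also $\Delta\nu_T=-\Delta e/\tau^2$ and $\Delta\hat T=\Delta e+\Delta T$. It follows that

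$$|\Delta e|^2\le|\Delta T|^2+2\tau^2|\Delta\nu_l|\,|\Delta\hat X_l| .$$

Here $|\Delta T|\lesssim1$ and $|\nu_l|\le|y_l-\hat X_l|/\delta$. By (H), $\sum_l\mathbb E|\nu_l|^2\lesssim\Lambda n/\delta$ and $\sum_l\mathbb E|\hat X_l|^2\lesssim n$. Cauchy–Schwarz then yields

$$\sum_l\mathbb E|\mathsf D_le|^2\lesssim n+\tau^2n\sqrt{\Lambda/\delta}\lesssim n/\delta. \tag{6}$$

Now let $f_i=\mathsf D_ie_i$ and $S=\sum_i\mathbb E|f_i|^2$. Since $S=\mathbb E\langle e,\sum_ia_if_i^\top\rangle$,

$$S^2\le\mathbb E|e|^2\Big(S+\delta^8\sum_{i\ne l}|\mathbb E\langle f_i,f_l\rangle|\Big).$$

For $i\ne l$,

$$|\mathbb E\langle f_i,f_l\rangle|=|\mathbb E\langle\mathsf D_i\mathsf D_le_i,\mathsf D_i\mathsf D_le_l\rangle|\le\tfrac12\big(\mathbb E|\mathsf D_le_i|^2+\mathbb E|\mathsf D_ie_l|^2\big).$$

By (5) and (6), the sum over $i\ne l$ is at most $C(n/J)(n/\delta)\lesssim n\delta^{-3}$. Thus $S^2\lesssim\Lambda s^2(S+s^2)$, which gives $S\lesssim\Lambda\delta n$. $\square$

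### 2.6 An accurate estimator is biased

On blocks of type $0$, accuracy forces the estimator to compute the features $h$ correctly. We show that it must then apply the same rule on blocks of type $j$, where Lemma 2 makes that rule biased. Type $*$ provides the regularity needed to pass from one case to the other.

**Lemma 7.** *There is an absolute constant $\varepsilon\in(0,1)$ such that, if (H) holds with $\Lambda\le\varepsilon R$, then*

$$\mathbb E\langle Q_\theta,e\rangle\le-s^2/10 .$$

*Proof.* **Step 0: the view from one block.** Draw $i$ uniformly and write $X=X_i$. With $G,G'$ standard Gaussian, the observation of this block under type $t$ is

$$y^t=Y+\Gamma_t^{1/2}G',\qquad Y:=X+\sqrt\delta\,G .$$

Let $g:=\kappa B_T^\top a_i$, which is standard Gaussian in $\mathbb R^m$. Let $\mathcal F$ be generated by $i$, the variables $\omega_l$ for $l\ne i$, and $N$, $W$, $B_W$, $B_T-\tau a_ig^\top$. Then $(X,G,G',g,\theta_i)$ is independent of $\mathcal F$. The observation of $T$ is

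$$y_T^0+\tau a_iw_0^\top,\qquad w_0:=\kappa h(X)+g,$$

where $y_T^0$ is $\mathcal F$-measurable.

Give block $i$ the type $t$ and an arbitrary datum $x$. Give $T$ the datum $y_T^0+\tau a_iw^\top$, and keep all other data. From the solution of (2), define

$$F^t(x,w)=(F^t_x,F^t_w):=(\nu_i,\ \tau\nu_T^\top a_i),\qquad F:=F^0 .$$

These maps are $\mathcal F$-measurable and continuous. By (3), for $z,z'\in\mathbb R^{d+m}$,

$$\langle F^t(z)-F^t(z'),z-z'\rangle\ge|F^t_w(z)-F^t_w(z')|^2. \tag{7}$$

A pair $(\psi,\nu)$ that solves (2) for type $t$ also solves it for type $0$, once $\Gamma_t\nu_i$ is subtracted from the datum of the block. Hence

$$F^t(y,w)=F\big(y-\Gamma_tF^t_x(y,w),\,w\big). \tag{8}$$

Put $\hat x^t:=y^t-\Gamma_tF^t_x(y^t,w_0)$. Under type $t$, the error $e_i$ equals

$$e^t:=\tau\big(g-F_w(\hat x^t,w_0)\big).$$

Let $\tilde e^0$ be $e^0$ computed with a fresh copy of $(X,G)$. Conditioning on the types in Lemma 6 gives

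$$\mathbb E|e^t-\tilde e^0|^2\lesssim\Lambda\delta/\pi_t,\qquad \mathbb E|e^0|^2\lesssim R^2. \tag{9}$$

Similarly, (H) shows that $y^t-\hat X_i=(\delta\mathbf I+\Gamma_t)F^t_x(y^t,w_0)$ has second moment at most $C\Lambda\delta/\pi_t$. Together with (9), this gives

$$\mathbb E|F^*(y^*,w_0)|^2\lesssim R/\sigma^2,\qquad \mathbb E|\hat x^j|^2\lesssim\Lambda\quad(1\le j\le m). \tag{10}$$

Finally, $p(x)\ge ce^{-101|x|}$. So both $(y^*,w_0)$ and $(Y,g)$ have density at least $e^{-102R}$ on

$$\Omega:=\{|x|\le R+3,\ |w|\le\sqrt R+4\}.$$

**Step 1: a bound on $F_x$.** By (10) and Markov's inequality, outside an $\mathcal F$-event of probability $e^{-R}$,

$$\int_\Omega|F^*|^2\lesssim Re^{103R}\sigma^{-2}.$$

Lemma 1, applied to unit balls, then gives $|F^*(y,w)|\le\sigma^{-2}$ for $|y|\le R+2$ and $|w|\le\sqrt R+3$.

For such $w$ and $|x|\le R+1$, the map $y\mapsto x+\sigma^2F^*_x(y,w)$ sends the closed unit ball around $x$ into itself. By Brouwer's theorem it has a fixed point. At this point (8) gives

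$$|F_x(x,w)|\le\sigma^{-2}\qquad\text{for }|x|\le R+1,\ |w|\le\sqrt R+3. \tag{11}$$

**Step 2: the features are computed correctly everywhere in a large ball.** Define

$$U(x,w):=\tau\big(w-F_w(x,\kappa h(x)+w)\big),\qquad \bar U(w):=\mathbb E[U(Y,w)\mid\mathcal F].$$

By (7), the map $w\mapsto U(x,w)/\tau$ is firmly nonexpansive. By Jensen's inequality, so is $\bar U/\tau$.

Since $F_w$ is $1$-Lipschitz in $w$, we have $|e^0-U(Y,g)|\le|h(X)-h(Y)|\lesssim\sqrt\delta\,|G|$. Therefore (9) implies

$$\mathbb E|U(Y,g)-\bar U(g)|^2+\mathbb E|e^0-\bar U(g)|^2\lesssim R\delta,\qquad \mathbb E|\bar U(g)|^2\lesssim R^2. \tag{12}$$

On the region in (11), inequality (7) gives

$$|F_w(x,w)-F_w(x',w)|^2\le2\sigma^{-2}|x-x'| .$$

Consequently $U-\bar U$ varies by at most $C\tau\sigma^{-1}\sqrt\rho$ on any ball of radius $\rho\le1$ centred in $\{|x|\le R,\ |w|\le\sqrt R+1\}$.

Suppose that $|U-\bar U|>1/100$ at a point of this set. Then $|U-\bar U|>1/200$ on a ball of radius $c\kappa^2\sigma^2$, so

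$$\mathbb E\big[|U(Y,g)-\bar U(g)|^2\ \big|\ \mathcal F\big]\ge ce^{-102R-122(d+m)R}.$$

By (12), Markov's inequality and the choice of $\delta$, this has probability at most $e^{-R}$. Thus, outside an event of probability $2e^{-R}$,

$$|U(x,w)-\bar U(w)|\le\tfrac1{100}\qquad\text{for all }|x|\le R,\ |w|\le\sqrt R+1. \tag{13}$$

**Step 3: $\bar U$ is nearly constant at scale $\kappa$.** Let $r:=2\kappa\sup|h|$. For a fixed $z$ with $|z|\le2r$, firm nonexpansiveness and a Gaussian change of measure give

$$\mathbb E|\bar U(g+z)-\bar U(g)|^2\le\tau\,\mathbb E\langle\bar U(g+z)-\bar U(g),z\rangle\le\tau|z|\big(e^{|z|^2}-1\big)^{1/2}\big(\mathbb E|\bar U(g)|^2\big)^{1/2}\lesssim\kappa R .$$

Apply Lemma 1 to the monotone map $\bar U(\cdot)-\bar U(g)$, on balls of radius $r$. The supremum below is then at most a constant times the average of $|\bar U(g+z)-\bar U(g)|$ over $|z|\le2r$. Hence

$$\mathbb E\sup_{|w-g|\le r}|\bar U(w)-\bar U(g)|\lesssim\sqrt{\kappa R}. \tag{14}$$

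**Step 4: the error under type $j$.** Set $g':=g+\kappa(h(X)-h(\hat x^j))$, so that $|g'-g|\le r$. The definitions give the exact identity

$$e^j=\bar U(g)+h(\hat x^j)-h(X)+\zeta,\qquad \zeta:=U(\hat x^j,g')-\bar U(g).$$

By (9), (12) and the boundedness of $h$, we have $\mathbb E|\zeta|^2\lesssim\Lambda$.

Moreover $|\zeta|\le1/50$ whenever (13) holds, the supremum in (14) is at most $1/100$, $|g|\le\sqrt R$ and $|\hat x^j|\le R$. By (10) and (14), one of these conditions fails with probability at most $C\Lambda/R^2+Ce^{-R/4}$. Cauchy–Schwarz gives

$$\mathbb E|\zeta|\le\tfrac1{50}+C\Lambda/R+o(1)\le\tfrac1{25},$$

provided that $\varepsilon$ is small enough.

**Step 5: the bias.** By (8), $\hat x^j$ solves

$$x+\Gamma_jF_x(x,w_0)=Y+\Gamma_j^{1/2}G' .$$

The laws of $(Y,w_0)$ and $(X,g)$ differ by $O(\sqrt\delta+\kappa)$ in total variation, because $V$ is Lipschitz and $h$ is bounded. Replacing the first pair by the second therefore changes $\mathbb Eh(\hat x^j)$ by $o(1)$.

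After this replacement, Lemma 2 applies conditionally on $(\mathcal F,g)$ to the monotone map $F_x(\cdot,g)$. With Step 4 and (12), we obtain

$$\frac1m\sum_{j=1}^m\big(\mathbb Ee^j-\mathbb Ee^0\big)_j\le-\frac15+\frac1{25}+o(1)\le-\frac1{10},$$

where $(\cdot)_j$ denotes the $j$-th coordinate. By the definition of $\chi$,

$$\mathbb E\langle Q_\theta,e\rangle=\sum_i\mathbb E\langle\chi(\theta_i),e_i\rangle=n\delta\sum_j\big(\mathbb Ee^j-\mathbb Ee^0\big)_j\le-s^2/10. \qquad\square$$

### 2.7 Colored noise amplifies the bias

Under $\Sigma'_\theta$, the noises on $T$ and $W$ are correlated. The estimator uses its residual on $T$ to correct $W$, and so transfers its bias to $W$, multiplied by $L$.

**Lemma 8.** *Under (H), $\mathbb E|\langle Q_\theta,e\rangle|=o(s^2)$.*

*Proof.* Couple the two problems through the same $Z$ and $B$. Let $y=Z+B$ and $\Sigma=\Sigma_\theta$. Use primes for the solution of (2) under $\Sigma'_\theta$, and put

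$$\alpha:=\langle u,\hat T-T\rangle,\qquad \alpha':=\langle u,\hat T'-T\rangle .$$

Writing out (2) for $\Sigma'_\theta$ gives

$$y_X-\hat X'=\Sigma_X\nu'_X,\qquad y_T-\hat T'=\tau^2\nu'_T+\tau^2L\nu'_Wu,\qquad y_W-\hat W'=s^2\nu'_W-L\alpha', \tag{15}$$

where $\Sigma_X$ is the covariance of $B_X$. In other words,

$$\hat Z'=\psi_\Sigma(y+\Delta),\qquad \nu'=\nu_\Sigma(y+\Delta),\qquad \Delta:=(0,\ -\tau^2L\nu'_Wu,\ L\alpha').$$

By (H), $\mathbb E\alpha'^2\lesssim\Lambda s^2$. The last equation of (15) then gives $\mathbb E\nu_W'^2\lesssim L^2\Lambda/s^2$. Since $\tau L\le s$,

$$\mathbb E\|\Delta\|_\Sigma^2\lesssim L^2\Lambda. \tag{16}$$

We now improve the bound on $\nu'_W$. Let $y^\pm$ be $y$ with its last coordinate shifted by $\pm n$, and let $\nu^\pm=\nu_\Sigma(y^\pm)$. Applying (3) to $y+\Delta$ and $y^\pm$,

$$\pm n(\nu'_W-\nu^\pm_W)\le\langle\nu'-\nu^\pm,\Delta\rangle-\langle\nu'-\nu^\pm,\Sigma(\nu'-\nu^\pm)\rangle\le\tfrac14\|\Delta\|_\Sigma^2 .$$

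The variable $W$ is an independent Laplace variable of scale $n$. So, given $\theta$, the density of $y^\pm$ is at most $\exp(1)$ times that of $y$. Hence

$$\mathbb E|\nu_W^\pm|\lesssim\mathbb E|\nu_W|=\mathbb E|y_W-\hat W|/s^2\lesssim\sqrt\Lambda/s .$$

With (16), this yields $\mathbb E|\nu'_W|\lesssim\sqrt\Lambda/s+L^2\Lambda/n\lesssim\sqrt\Lambda/s$.

Returning to the last equation of (15), we get $L\,\mathbb E|\alpha'|\lesssim\sqrt\Lambda\,s$. By (3), $|\alpha-\alpha'|\le\tau\|\Delta\|_\Sigma$. Since $\tau L^2\le s$, we conclude that

$$\mathbb E|\alpha|\lesssim\sqrt\Lambda\,(s/L+\tau L)\lesssim\sqrt R\,\delta^2s .$$

Finally, (5) gives $|Q_\theta|\lesssim n/\sqrt J\lesssim\sqrt R\,s/\delta$ for every $\theta$. Therefore

$$\mathbb E|\langle Q_\theta,e\rangle|=\mathbb E\big[|Q_\theta|\,|\alpha|\big]\lesssim R\,\delta s^2=o(s^2). \qquad\square$$

**Theorem 2** (Main result). *There is an absolute constant $c>0$ such that, for infinitely many $D$, there exist a log-concave prior on $\mathbb R^D$ with a positive density and a finitely supported distribution $\mu$ over positive definite covariance matrices for which, with $\boldsymbol A=\mathbf I$:*

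1. *For each $\Sigma$, some convex penalty depending on $\Sigma$ attains $\mathrm{mmse}(\Sigma)$.*
2. *Every maximal monotone operator $\mathcal T$ that does not depend on $\Sigma$ satisfies*
$$\mathbb E_\mu\,\mathrm{risk}(\mathcal T,\Sigma)\ \ge\ c\log D\ \cdot\ \mathbb E_\mu\,\mathrm{mmse}(\Sigma).$$
*In particular, this holds for the estimator (1) with any fixed proper lower semicontinuous convex penalty.*

*Proof.* Take the prior of Section 2.3 and the distribution $\mu$ of Section 2.4. By Lemma 4, the prior is log-concave, and so is its convolution with a Gaussian. Item 1 follows from Theorem 1.

For large $R$, Lemmas 7 and 8 show that (H) cannot hold with $\Lambda=\varepsilon R$. Thus $\mathbb E_\mu\,\mathrm{risk}(\mathcal T,\Sigma)>\varepsilon Rs^2$ for every $\mathcal T$. Item 2 follows from Lemma 5 and $\log D\lesssim R$. $\square$

*Remark* 1. The distribution $\mu$ does not depend on $\mathcal T$. The bound therefore also holds for random convex penalties drawn independently of the signal, the noise and the problem.

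## 3 Connections between fixed penalties and the Bayes risk

### 3.1 The loss is due to convexity

Theorem 2 imposes two requirements: the penalty is convex, and it is shared between problems. By item 1, the first alone costs nothing. The second alone costs at most a factor 2. This is a direct consequence of the Gumbel process of Maddison, Tarlow and Minka [11], or equivalently of the Poisson representation of Li and El Gamal [12].

**Proposition 1.** *Let $P_Z$ have a density and a finite second moment, and let $\mu$ be any distribution over problems $(\boldsymbol A,\Sigma)$. There is a lower semicontinuous penalty for which (1) almost surely has a unique minimizer, with average error at most $2\,\mathbb E_\mu\,\mathrm{mmse}$.*

*Proof.* Let $z_1,z_2,\dots$ be independent draws from $P_Z$, and let $t_1<t_2<\dots$ be the points of an independent unit-rate Poisson process. Set $\phi(z_k)=\log t_k$, and $\phi=+\infty$ elsewhere. The sublevel sets of $\phi$ are finite.

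Put $\ell(z)=\exp(-\frac12\|y-\boldsymbol Az\|_\Sigma^2)$. The minimizer in (1) is the point $z_k$ with the smallest $t_k/\ell(z_k)$. The pairs $(z_k,t_k/\ell(z_k))$ form a Poisson process of intensity $\ell(z)P_Z(dz)\,dt$. So the minimizer is almost surely unique, and it is a posterior sample that is conditionally independent of $Z$ given $y$.

Its error, averaged over $\phi$, is $2\,\mathrm{mmse}$ for every problem. By Fubini's theorem, some realization of $\phi$ has the required property. $\square$

Consequently, on the family of Theorem 2, the best fixed convex penalty is worse than the best fixed penalty by a factor of at least $(c/2)\log D$.

### 3.2 How large can the loss be?

The standard comparison between the mode and the mean of a log-concave density gives a polynomial upper bound.

**Proposition 2.** *Let $D\ge2$, and let $P_Z$ have density $e^{-\phi}$ with $\phi$ convex and lower semicontinuous. For every problem, the estimator (1) has error at most $20D^2\,\mathrm{mmse}$.*

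*Proof.* Let $x$ be a mode of the posterior and $\bar x$ its mean. Let $v^2$ be the posterior variance in the direction $w=(x-\bar x)/|x-\bar x|$, assuming $x\ne\bar x$. The half-space $\{\langle z-\bar x,w\rangle\ge-2v\}$ has posterior mass at least $3/4$.

Contract it towards $x$ by the factor $1-1/D$. By log-concavity, the density does not decrease under this map, so the image has mass at least $\frac34(1-1/D)^D\ge3/16$. The image lies in $\{\langle z-\bar x,w\rangle\ge|x-\bar x|/D-2v\}$.

Chebyshev's inequality gives $|x-\bar x|\le(2+4/\sqrt3)Dv$. Thus $|x-\bar x|^2$ is at most $19D^2$ times the trace of the posterior covariance. Taking expectations concludes the proof. $\square$

### 3.3 Plug-and-play priors

A firmly nonexpansive denoiser on $\mathbb R^D$ is the resolvent $(\mathrm{Id}+\mathcal T_0)^{-1}$ of a maximal monotone operator. Such denoisers are trained in order to guarantee the convergence of plug-and-play iterations [10].

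With step size $\eta$, the fixed points of the forward–backward iteration solve $\eta\,\Sigma^{-1}(y-z)\in\mathcal T_0(z)$. This is (2) with $\mathcal T=\mathcal T_0/\eta$. Theorem 2 therefore applies to these fixed points when the denoiser and $\eta$ are shared between problems, however well the denoiser has been trained.

## 4 Prospects

Log-concavity makes each denoising problem convex, but it does not provide one convex description of the signal that is accurate for all of them. Three questions remain.

The first is the order of the worst-case loss, which we have placed between $\log D$ and $D^2$. Our logarithm comes from Step 4 of Lemma 7. The estimator must be controlled up to distance $R$, where the prior has density $e^{-O(R)}$. We do not know whether every log-concave prior admits a convex penalty with polylogarithmic loss.

The second concerns tuning. Our proof does not cover a weight $\lambda(\boldsymbol A,\Sigma)$ in front of $\phi$ that is chosen separately for each problem. Such a weight destroys the independence between $F$ and the type of the block in Lemma 7.

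The third concerns concrete models. Our prior is built for the proof and the constant $c$ is very small, while the nonconvex penalty of Proposition 1 is not a practical one. It would be useful to know whether the same mechanism, a small bias on many nonlinear features, can be measured for learned convex regularizers.

## References

[1] R. Gribonval and P. Machart. Reconciling "priors" & "priors" without prejudice? *Advances in Neural Information Processing Systems* 26, 2013.

[2] R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Transactions on Signal Processing*, 59(5), 2011.

[3] R. Gribonval and M. Nikolova. On Bayesian estimation and proximity operators. arXiv:1807.04021.

[4] K. Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926.

[5] W. Liang, C. Wen and J. Lu. The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183.

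[6] G. S. Alberti, E. De Vito, M. Lassas, L. Ratti and M. Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. arXiv:2106.06513.

[7] H. Q. Nguyen, E. Bostan and M. Unser. Learning convex regularizers for optimal Bayesian denoising. arXiv:1705.05591.

[8] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.

[9] B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

[10] J.-C. Pesquet, A. Repetti, M. Terris and Y. Wiaux. Learning maximally monotone operators for image recovery. *SIAM Journal on Imaging Sciences*, 14(3), 2021.

[11] C. J. Maddison, D. Tarlow and T. Minka. A\* sampling. *Advances in Neural Information Processing Systems* 27, 2014.

[12] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

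[13] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] B. Klartag and G. Kozma. On the hyperplane conjecture for random convex sets. *Israel Journal of Mathematics*, 170, 2009.

[16] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.
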